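# A Two-Round Proof of the Generalization Bound for Multi-Label Hypothesis Reuse

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

MAHR is a multi-label boosting algorithm in which every label may reuse the hypotheses built for the others. The main theorem of Huang, Yu and Zhou bounds its generalization hamming loss by a quantity that improves with the correlation among labels. We give a short proof of this bound with the same constants. The idea is that the target error in the theorem is at least a weighted average of two training losses, those of the first round and of one later round. Averaging the ordinary VC bounds of these two rounds then yields the theorem. The original statement leaves the stopping round open, and we select it from the training data. Only Sauer's lemma and the textbook growth-function inequality are used without proof.

**Categories and Subject Descriptors:** I.2.6 [Artificial Intelligence]: Learning

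**General Terms:** Theory

**Keywords:** Multi-label learning, boosting, hypothesis reuse, generalization bound

## 1. INTRODUCTION

When an object carries several labels, a good predictor for one of them often says something about the others. The MAHR algorithm of Huang, Yu and Zhou [5] exploits this by boosting all $L$ labels together and letting each label add the current predictors of the other labels to its own.

The analysis in [5] culminates in its Theorem 3. That theorem bounds the generalization hamming loss by a target error $\epsilon$ plus a capacity term. The capacity is computed from a second target $\epsilon'$, which grows with the label correlation. The difficulty is that, through reuse, a predictor trained for $t$ rounds can contain about $tL$ base hypotheses, whereas the capacity in the theorem pays for only about $t$.

In this paper, we resolve the difficulty by averaging. In the only nontrivial case, the definition of $\epsilon'$ gives

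$$\frac{L-1}{L}\cdot(\text{training loss of round 1})+\frac1L\cdot\epsilon'\le\epsilon .$$

Round 1 uses one base hypothesis per label, so its generalization gap is small. A round with training loss at most $\epsilon'$ has a gap that grows with $L$, but it enters the average with weight $1/L$. Hence one of the two rounds satisfies the bound.

Section 2 reviews earlier work, Section 3 gives the proof and discusses its scope, and Section 4 concludes.

## 2. RELATED WORK

The only earlier argument for the theorem that we know is the one in [5]. It imports the convergence theorem of FilterBoost [2], the VC-dimension bound for boosted classifiers [4] and Vapnik's inequality [8]. From these it derives a general bound (Theorem 2 there), into which it inserts a calculation with pairwise label correlations. Two steps are not justified as written. The VC-dimension bound is evaluated at $T$ hypotheses although $TL$ are present. Also, $y\,\mathrm{sign}(v)$ is replaced by $yv$ as a lower bound, which fails when $-1<yv<0$. Our proof needs neither the general bound nor the correlation calculation.

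Our tools are classical. Lemma 1 is the logistic potential argument of Collins, Schapire and Singer [3] and Bradley and Schapire [2], averaged over labels. Lemma 2 counts dichotomies in the manner of Baum and Haussler [1]; see also [7, Chapter 4]. Both are proved in full below. Choosing a round by minimizing an error bound is structural risk minimization [8], which was suggested for boosting in [4]. Our contribution is the averaging of two rounds.

Later studies, such as [9, 10], bound multi-label losses through Rademacher complexity and vector contraction. We do not need these techniques.

## 3. THE BOUND FOR MAHR

Let $(\boldsymbol x_i,Y_i)$, $i=1,\dots,m$, be i.i.d. examples with $Y_i\in\{-1,1\}^L$ and $L\ge2$. The base hypotheses come from a class $\mathcal H$ of $\pm1$-valued functions with VC-dimension $d$, where $1\le d\le m$. Fix $\delta\in(0,1)$, and put

$$g(x)=x\Big(\ln\frac{2m}{x}+1\Big),\qquad G=g(d+1)\ge1 .$$

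### 3.1 The Algorithm

MAHR starts from $H_{0,l}=0$. In round $t=1,\dots,T$, it does the following for each label $l$.

1. Let $D_{t,l}$ be the probability distribution on the examples proportional to $\big(1+\exp(Y_i(l)H_{t-1,l}(\boldsymbol x_i))\big)^{-1}$, and obtain $\hat h_{t,l}\in\mathcal H$ from the base learner.
2. If $t=1$, put $h_{t,l}=\hat h_{t,l}$. Otherwise let $h_{t,l}$ be a convex combination of $\hat h_{t,l}$ and the *cross-label hypotheses* $\pm H_{t-1,k}$, $k\ne l$, such that $h_{t,l}$ takes values in $[-1,1]$.
3. Compute the edge $\gamma_{t,l}=\frac12\sum_iD_{t,l}(i)Y_i(l)h_{t,l}(\boldsymbol x_i)$ and the weight $\alpha_{t,l}=\frac12\ln\frac{0.5+\gamma_{t,l}}{0.5-\gamma_{t,l}}$.
4. Put $H_{t,l}=H_{t-1,l}+\alpha_{t,l}h_{t,l}$.

Our proof applies however the combination in step 2 is chosen. As is implicit in [5], we have $0<|\gamma_{t,l}|<\frac12$, so that the weights and the bound are finite. Let $\gamma=\min_{t,l}|\gamma_{t,l}|$.

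We write $\widehat{err}_t$ and $err_t$ for the training and generalization hamming losses after $t$ rounds. These are the error rates of $\mathrm{sign}(H_{t,l})$ averaged over $l$, with $\mathrm{sign}(0)=1$. Since $\alpha_{1,l}$ has the sign of $\gamma_{1,l}$, we have $\widehat{err}_1\le\frac12$.

Theorem 3 of [5] does not name the round at which MAHR stops, and the convergence lemma behind it concerns *some* round $t\le T$. We make the choice explicit. Put $n_t=(t-1)L+1$ and

$$\Delta_t=\sqrt{\frac{4n_tG+\ln(2^tL/\delta)}{m}} .$$

Let $t^*\in\{1,\dots,T\}$ minimize $\widehat{err}_t+\Delta_t$, and let $err_{hl}=err_{t^*}$. The round $t^*$ is determined by the training run and does not depend on $\epsilon$.

### 3.2 Parameters of the Label Relationship

Following [5], let $\tilde\kappa$ be the smallest sample correlation $\frac1m\sum_iY_i(l_1)Y_i(l_2)$ between two labels. Among all cross-label hypotheses, let $\tilde w$ be the smallest reuse weight and $\tilde\epsilon$ the largest training error, each hypothesis being evaluated on its own label. The theorem divides by $\tilde w$, so $\tilde w>0$. We need only

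$$\tilde\kappa\le1,\qquad \widehat{err}_1\le\tilde\epsilon,\qquad \tilde w\le 1/L. \tag{1}$$

The first inequality is clear. The second holds because each $H_{1,k}$ is a cross-label hypothesis. The third holds because step 2 has $2(L-1)\ge L$ cross-label weights, whose sum is at most 1. It also holds in the notation of the proof in [5], where $\tilde w$ stands in for all of $L$ weights $w_1,\dots,w_L$ summing to 1.

### 3.3 Convergence Analysis

We begin with the training loss. Put $\rho=\frac12\big(1-\sqrt{1-4\gamma^2}\big)$, so that $\gamma^2\le\rho\le\frac12$.

**LEMMA 1.** *For every $s\le T$, we have $\rho\sum_{t=1}^s\widehat{err}_t\le\ln2$.*

PROOF. Let $\pi_t$ be the average of $\ln\big(1+e^{-Y_i(l)H_{t,l}(\boldsymbol x_i)}\big)$ over all $i$ and $l$. Fix $t$ and $l$, and write

$$\alpha=\alpha_{t,l},\qquad u_i=Y_i(l)h_{t,l}(\boldsymbol x_i),\qquad q_i=\big(1+e^{Y_i(l)H_{t-1,l}(\boldsymbol x_i)}\big)^{-1}.$$

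In round $t$, the $(i,l)$ term changes by

$$\ln\big(1+q_i(e^{-\alpha u_i}-1)\big)\le q_i(e^{-\alpha u_i}-1)\le q_i(\cosh\alpha-u_i\sinh\alpha-1),$$

where the last step is convexity on $[-1,1]$. By step 3, $\sum_iq_iu_i=\tanh\alpha\sum_iq_i$ and $1/\cosh\alpha=\sqrt{1-4\gamma_{t,l}^2}$. The changes for label $l$ therefore add up to at most

$$\Big(\frac1{\cosh\alpha}-1\Big)\sum_iq_i\le-2\rho\sum_iq_i .$$

An example misclassified by $H_{t-1,l}$ has $q_i\ge\frac12$, so $\pi_t\le\pi_{t-1}-\rho\,\widehat{err}_{t-1}$. Sum over $t\le s$, and use $\pi_0=\ln2$ and $\pi_s\ge\widehat{err}_s\ln2\ge\rho\,\widehat{err}_s$. □

For the generalization gap we use two standard facts. Let $\mathcal F$ be a class of $\pm1$-valued functions, and let $\Pi$ be the largest number of ways in which it labels $m$ points.

* **Sauer's lemma** [6, Theorem 3.17 and Corollary 3.18]. If $\mathcal F$ has VC-dimension $v$, then $\Pi\le\sum_{j\le v}\binom mj$. This sum is at most $(em)^v$, and at most $(em/v)^v$ when $1\le v\le m$.
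* **The growth-function inequality** [6, Corollary 3.9]. With probability at least $1-\eta$, the generalization error of every member of $\mathcal F$ exceeds its training error by at most $\sqrt{2\ln\Pi/m}+\sqrt{\ln(1/\eta)/(2m)}$. By Cauchy–Schwarz, this is at most $\sqrt{(4\ln\Pi+\ln(1/\eta))/m}$.

**LEMMA 2.** *With probability at least $1-\delta$, we have $err_t\le\widehat{err}_t+\Delta_t$ for all $t\ge1$.*

PROOF. Let $\mathcal F_n$ consist of the signs of linear combinations of $n$ members of $\mathcal H$. On $m$ points, the values of these members can be chosen in at most $(em/d)^{dn}$ ways. For each choice, the coefficients give at most $(em)^n$ labelings, since homogeneous halfspaces in $\mathbb R^n$ have VC-dimension $n$. By concavity of $x\ln(em/x)$,

$$\ln\Pi\le n\big(d\ln(em/d)+\ln(em)\big)\le nG .$$

By induction, $H_{t,l}$ is a linear combination of $\hat h_{t,l}$ and the $(t-1)L$ base hypotheses of earlier rounds, so its sign lies in $\mathcal F_{n_t}$. Apply the growth-function inequality to $\mathcal F_{n_t}$ and label $l$ with $\eta=\delta/(2^tL)$. Then take a union bound over $t$ and $l$, and average over $l$. □

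The next lemma only converts $G$ into the form of capacity used in [5].

**LEMMA 3.** *If $N\ge1$ and $D=2(d+1)N\log_2(eN)+L\le m/4$, then $g(D)\ge2NG+L$.*

PROOF. Put $\lambda=\log_2(eN)$ and $b=\ln\frac{2em}{D-L}\ge\ln(8e)>3$. We have $\ln\lambda\le\lambda-1$ and $\ln(2N)\le2\log_2(e/2)+2\log_2N=2(\lambda-1)$. Hence

$$G=(d+1)\big(b+\ln(2N)+\ln\lambda\big)\le(d+1)\lambda b=\frac{g(D-L)}{2N}.$$

Finally, $g(D)\ge g(D-L)+L$, because $g'(x)=\ln(2m/x)\ge1$ for $x\le m/4$. □

We can now prove Theorem 3 of [5].

**THEOREM 1.** *For $\epsilon>0$, define*

$$\epsilon'=0.5-\frac{1-2\epsilon}{2\tilde w}+\frac{(L-1)\tilde w(\tilde\kappa-2\tilde\epsilon)}{2\tilde w},$$

$$N=\frac{0.5\ln2}{\epsilon'\gamma^2}+1,\qquad D=2(d+1)N\log_2(eN)+L .$$

*With probability at least $1-\delta$, the following holds for every $\epsilon>0$ with $\epsilon'>0$ and $D\le2m$. If $T\ge\ln2/(\epsilon'\rho)$, then*

$$err_{hl}\le\epsilon+2\sqrt{\frac1m\Big(\ln\frac9\delta+D\Big(\ln\frac{2m}D+1\Big)\Big)} .$$

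PROOF. Work on the event of Lemma 2. By the choice of $t^*$,

$$err_{hl}\le\widehat{err}_t+\Delta_t\qquad(1\le t\le T). \tag{2}$$

Let $r$ be the square root in the claim. We may assume $r<\frac12$, since $err_{hl}\le1$. Then $D\le g(D)<m/4$, and Lemma 3 gives the first of the following inequalities; the second follows from $G\ge1$:

$$mr^2\ge2NG+\ln\frac{2L}\delta,\qquad m\Delta_t^2\le(4n_t+t-1)G+\ln\frac{2L}\delta. \tag{3}$$

In particular $\Delta_1\le2r$. If $\widehat{err}_1\le\epsilon$, the claim follows from Eq. 2 with $t=1$.

Suppose instead that $\widehat{err}_1>\epsilon$. Then $\epsilon<\frac12$, and Eq. 1 gives

$$\epsilon'\le\frac12-\frac{L(1-2\epsilon)}2+\frac{(L-1)(1-2\,\widehat{err}_1)}2=L\epsilon-(L-1)\,\widehat{err}_1. \tag{4}$$

Thus $\epsilon'<\epsilon<\frac12$, so $N>2$, and Eq. 3 now gives $\Delta_1\le r$.

Apply Lemma 1 with $s=\lceil\ln2/(\epsilon'\rho)\rceil$. Here $s\le T$, and $s\le2N$ because $\rho\ge\gamma^2$. We obtain a round $\tau\le s$ with $\widehat{err}_\tau\le\epsilon'$. Since $L\ge2$,

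$$4n_\tau+\tau-1\le(4L+1)\tau\le(L+1)^2\cdot2N,$$

so Eq. 3 gives $\Delta_\tau\le(L+1)r$.

Now average Eq. 2 at $t=1$ and $t=\tau$, and use Eq. 4:

$$err_{hl}\le\frac{L-1}L\big(\widehat{err}_1+r\big)+\frac1L\big(\epsilon'+(L+1)r\big)\le\epsilon+2r.\qquad\square$$

### 3.4 Discussion on the Statement

The inequality in Theorem 1 and the quantities $\epsilon'$ and $D$ are exactly those of [5]. We have made three points explicit.

*Range of the parameters.* We read "with probability $\delta$" in [5] as a misprint for $1-\delta$. The condition $\epsilon'>0$ is needed for $\epsilon'$ to be a target error and $N-1$ a number of rounds. The inequality of Vapnik invoked in [5] requires $D<m$, which is more restrictive than $D\le2m$. Some such condition is necessary, since the expression under the root is negative for large $D$.

*Number of rounds.* The original theorem states no condition on $T$. Ours is the threshold in Lemma 1 of [5] for the target $\epsilon'$, namely

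$$\frac{\ln2}{\epsilon'\rho}=\Big(1+\sqrt{1-4\gamma^2}\Big)\frac{0.5\ln2}{\epsilon'\gamma^2}.$$

In [5] this threshold is then shortened to $0.5\ln2/(\epsilon'\gamma^2)$, which drops a factor between 1 and 2. We do not claim that the shorter run suffices. The capacity $D$ nevertheless keeps the smaller figure, so the bound is unchanged.

*The returned round.* Like the convergence lemma used in [5], the theorem concerns a round within the run. We make no claim about the last round of a run of arbitrary length. We also neither use nor prove the intermediate Theorem 2 of [5].

The proof also clarifies what the bound says about reuse. The label relationship lowers the capacity only when $\epsilon'>\epsilon$. By Eq. 4, this happens only when the first round, which reuses nothing, already has training loss at most $\epsilon$. The bound therefore does not by itself explain the benefit of reuse observed in the experiments of [5].

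## 4. CONCLUSION

We have proved the main generalization bound for MAHR, with its original constants and an explicit stopping round, by averaging the VC bounds of two rounds. The label relationship enters only through the one-line estimate in Eq. 4, and all reused base hypotheses are counted. It would be interesting to find a bound that improves with label correlation even when the first round is inaccurate.

## 5. REFERENCES

[1] E. B. Baum and D. Haussler. What size net gives valid generalization? *Neural Computation*, 1(1):151–160, 1989.

[2] J. K. Bradley and R. E. Schapire. FilterBoost: Regression and classification on large datasets. In *Advances in Neural Information Processing Systems 20*, pages 185–192, 2008.

[3] M. Collins, R. E. Schapire, and Y. Singer. Logistic regression, AdaBoost and Bregman distances. *Machine Learning*, 48:253–285, 2002.

[4] Y. Freund and R. E. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *Journal of Computer and System Sciences*, 55(1):119–139, 1997.

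[5] S.-J. Huang, Y. Yu, and Z.-H. Zhou. Multi-label hypothesis reuse. In *Proceedings of the 18th ACM SIGKDD International Conference on Knowledge Discovery and Data Mining*, Beijing, China, 2012.

[6] M. Mohri, A. Rostamizadeh, and A. Talwalkar. *Foundations of Machine Learning*, 2nd edition. MIT Press, Cambridge, MA, 2018.

[7] R. E. Schapire and Y. Freund. *Boosting: Foundations and Algorithms*. MIT Press, Cambridge, MA, 2012.

[8] V. N. Vapnik. *Estimation of Dependences Based on Empirical Data*. Springer-Verlag, New York, NY, 1982.

[9] G. Wu and J. Zhu. Multi-label classification: Do Hamming loss and subset accuracy really conflict with each other? In *Advances in Neural Information Processing Systems 33*, 2020.

[10] Y.-F. Zhang and M.-L. Zhang. Generalization analysis for multi-label learning. In *Proceedings of the 41st International Conference on Machine Learning*, 2024.
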